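\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\nip}{n_{\mathrm{IP}}}
\newcommand{\nmed}{n_{\mathrm{med}}}
\newcommand{\df}[1]{\textbf{\emph{#1}}}

\title{The Sample Complexity of Private Medians and\\
Interior Points under Bounded Normalized Variance}
\author{Claude}
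\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a differentially private algorithm needs to find an interior point or an approximate median of a distribution over $\R$ with normalized variance at most $C$. For interior points, Aliakbarpour, Silver, Steinke, and Ullman (ITCS 2024) gave a bound that grows as $C^3\sqrt{\log C}$. We reduce this to $C$, with an algorithm that is not told $C$, and prove a matching lower bound. As $\delta\to0$ we obtain the exact leading constant: the sample complexity is $(2C+2\sqrt{C^2-C}+o(1))\ln(1/\delta)/\eps$. We prove equally tight bounds for medians, where the assumption is placed on the middle of the distribution.
\end{abstract}

\section{Introduction}

Before doing anything else with real-valued data, an analyst usually needs a rough idea of where on the line the data lies. When the data is sensitive, this first step must itself be \emph{differentially private (DP)}~\cite{DMNS06}. We study two standard versions of it. Given samples from an unknown distribution $P$ over $\R$, the \emph{interior point} problem asks for any $y$ with
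\[
\inf\mathrm{support}(P)\le y\le\sup\mathrm{support}(P),
\]
and the \emph{$\alpha$-approximate median} problem asks for a $y$ between the $\frac12-\alpha$ and $\frac12+\alpha$ quantiles of $P$. Both are easy without privacy. With privacy, Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} proved that neither can be solved for all $P$ when $\delta$ is small relative to the sample size.

One way around this obstacle is to discretize. On a domain of size $D$, the number of samples needed grows roughly as $\log^*D$~\cite{BNS13,BNSV15,ALMM19,KLMNS20,CLNSS23,DS26}. Another way is to restrict $P$, for instance to Gaussians~\cite{KV18} or to distributions with enough density near the median~\cite{DL09,BA20,TVZ20}. Dong and Yi~\cite{DY23} give estimators for general continuous distributions, at a cost that depends on the location and scale of the distribution.

The work closest to ours is that of Aliakbarpour, Silver, Steinke, and Ullman~\cite{ASSU24}. They introduced a condition that involves no density and is invariant under shifting and scaling. A distribution with mean $\mu$ has \emph{$C$-bounded normalized variance} if
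\begin{equation}\label{eq:bnv}
\E\big[|X-\mu|^2\big]\le C\cdot\E\big[|X-\mu|\big]^2 .
\end{equation}
Their main theorem~\cite[Theorem 3.1]{ASSU24} gives an $(\eps,\delta)$-DP algorithm that, knowing $C$, finds an interior point of any such distribution with probability $1-\beta$ from
\[
O\Big(C^3\sqrt{\log C}\,\Big(\frac{\ln(1/\delta)}{\eps}+\ln\frac1\beta\Big)\Big)
\]
samples. We are not aware of a later improvement to this bound, or of a lower bound in terms of $C$. Our first result identifies the right answer.

\begin{thm}[Informal]\label{thm:intro-ip}
The sample complexity of finding an interior point of a distribution satisfying~\eqref{eq:bnv}, with $(\eps,\delta)$-DP and failure probability $\beta$, is
\[
\Theta\Big(\min\Big\{\frac1\delta,\ C\Big(\frac{\ln(1/\delta)}{\eps}+\ln\frac1\beta\Big)\Big\}\Big).
\]
For fixed $C>1$, $\eps$, and $\beta$, as $\delta\to0$ it equals
\[
\Big(2C+2\sqrt{C^2-C}+o(1)\Big)\cdot\frac{\ln(1/\delta)}{\eps}.
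\]
\end{thm}

The term $1/\delta$ reflects the option of publishing one random sample, and is irrelevant for the values of $\delta$ one normally uses. Our algorithm does not take $C$ as an input. It also never gives a wrong answer: on every dataset it returns either an interior point or the symbol $\bot$.

For medians, Aliakbarpour et al.\ showed that assuming~\eqref{eq:bnv} for $P$ does not help, and they assume it instead for the middle $2\alpha$ fraction of $P$. Their bound~\cite[Section 4]{ASSU24} is $1/\alpha$ times their interior point bound, plus $O(C^2\ln(1/\beta)/\alpha^2)$. We improve the first term, and show that the second cannot be improved.

\begin{thm}[Informal]\label{thm:intro-med}
The sample complexity of finding an $\alpha$-approximate median of a distribution whose middle $2\alpha$ fraction satisfies~\eqref{eq:bnv}, with $(\eps,\delta)$-DP and failure probability $\beta$, is
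\[
\Theta\Big(\min\Big\{\frac{1}{\alpha\delta}+\frac{\ln(1/\beta)}{\alpha^2},\ \
\frac{C\ln(1/\delta)}{\alpha\eps}+\frac{C^2\ln(1/\beta)}{\alpha^2}\Big\}\Big).
\]
For fixed $C>1$, $\alpha$, $\eps$, and $\beta$, as $\delta\to0$ it equals $\big(C+\sqrt{C^2-C}+o(1)\big)\ln(1/\delta)/(\alpha\eps)$.
\end{thm}

The term $C^2\ln(1/\beta)/\alpha^2$ contains no privacy parameter, yet it exceeds the non-private sample complexity by a factor of $C^2$. It is a cost of privacy that, for small $\delta$, remains however large $\eps$ is.

In both theorems the $\Theta$ hides absolute constants, and the bounds match for $C\ge2$, $\alpha\le\frac14$, $\beta\le\frac1{32}$, and $\delta\le\min\{\frac12,\eps^2/16\}$. The upper bounds do not need $\delta\le\eps^2/16$, but we do not claim that they are tight without it. The formal statements are Theorems~\ref{thm:ip}, \ref{thm:med}, and~\ref{thm:lb}. Finite variance is not essential either: Theorem~\ref{thm:moments} gives the exact leading constants when the exponent $2$ in~\eqref{eq:bnv} is replaced by any exponent greater than $1$.

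\subsection{Technical Overview}

The algorithm of~\cite{ASSU24} first estimates the scale of $P$, then builds a histogram at that scale and outputs a point between two heavy bins. The scale estimate may be off by a factor polynomial in $C$, and the mass on either side of the mean is then divided among polynomially many bins. We keep their idea of certifying a point by exhibiting data on both sides of it, but we do not estimate the scale. Instead, every dyadic interval $J$, of every length, is a candidate. We attach to each side of $J$ a \emph{window} that is $n$ times as long as $J$, and we score $J$ by the smaller of the two window counts.

Because the windows are long, they lose very little mass. Let $p=\Pr[X>\mu]$. The covariance of $X$ and $\I_{X>\mu}$ is $\frac12\E|X-\mu|$, so Cauchy--Schwarz and~\eqref{eq:bnv} give $4p(1-p)\ge1/C$. Nearly the same inequality holds for the two windows of a suitable short interval around $\mu$. Its solution is the source of the constant in Theorem~\ref{thm:intro-ip}.

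Because the windows are finite, at most $2n^3$ candidates have a positive score on any dataset. We can therefore select among infinitely many candidates in the manner of the choosing mechanism~\cite{BNS13,BNSV15}. That mechanism loses a constant factor, so we use a variant in which the weight of a candidate grows quickly with its score while the weight is negligible, and slowly afterwards. The normalizing constant then barely changes between neighboring datasets, and a score of $(1+o(1))\ln(1/\delta)/\eps$ is enough. For medians we follow~\cite{ASSU24} and run the interior point algorithm on the middle of the sorted sample.

Our lower bounds use Ramsey's theorem, as did Bun~\cite{Bun16} and Alon, Livni, Malliaris, and Moran~\cite{ALMM19} in the worst-case setting. Dharangutte and Sanyal~\cite{DS26} recently extended that method to $\delta$ of order $1/n$. We need a version that tracks repeated values. It says that for any private algorithm there is a sequence of scales on which the algorithm does no better than a private histogram: a value that occurs $k$ times adds only about $\delta e^{\eps k}$ to the chance of success. We spread mass $1-p$ over many tiny scales and put mass $p$ at one much larger scale. This distribution is nearly a Bernoulli distribution, so it satisfies~\eqref{eq:bnv} when $4p(1-p)>1/C$. The spread-out cluster is of no use to the algorithm, which forces $pn\gtrsim\ln(1/\delta)/\eps$.

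For the $C^2/\alpha^2$ term, we place such a cluster, with mass exactly $2\alpha$, almost in the middle of the distribution. A non-private algorithm would answer inside the cluster. A private algorithm must answer to its left or to its right, and the correct side is decided by a shift of only $\alpha/C$ in probability mass.

\section{Preliminaries}

We write $\x=(x_1,\dots,x_n)\gets P^n$ for a \df{dataset} of $n$ independent samples from $P$, and $x_{(1)}\le\dots\le x_{(n)}$ for its entries in sorted order. The indicator of an event $\varphi$ is $\I_\varphi$, and $\N=\{1,2,\dots\}$. Throughout, $\eps>0$, $\delta\in(0,\frac12]$, $\beta\in(0,1)$, $\alpha\in(0,\frac14]$, and
\[
\Lambda:=\ln(1/\delta).
\]

\subsection{Background}

Two datasets of the same size are \df{neighbors} if they agree in all but at most one entry.

\begin{defn}
An algorithm $\cA$ is \df{$(\eps,\delta)$-differentially private} if $\Pr[\cA(\x)\in E]\le e^\eps\Pr[\cA(\x')\in E]+\delta$ for all neighbors $\x,\x'$ and all measurable sets $E$ of outputs.
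\end{defn}

\paragraph{Group privacy.} If $\x$ and $\x'$ differ in $k$ entries, then applying the definition $k$ times gives
\begin{equation}\label{eq:group}
\Pr[\cA(\x)\in E]\le e^{k\eps}\Pr[\cA(\x')\in E]+g(k),
\qquad\text{where}\quad g(k):=\delta\cdot\frac{e^{k\eps}-1}{e^\eps-1}.
\end{equation}
We regard $g$ as an increasing function of a real number $k\ge0$. Note that $g(0)=0$ and $g(1)=\delta$.

\paragraph{Concentration.} We use the Chernoff bound $\Pr[\Bin(n,p)<np/2]\le e^{-np/8}$ and the following inequality.

\begin{lem}[Dvoretzky--Kiefer--Wolfowitz--Massart~\cite{Mas90}]\label{lem:dkw}
If $F_n$ is the empirical distribution function of $n$ independent uniform samples from $(0,1)$, then $\Pr[\sup_{v\in[0,1]}|F_n(v)-v|>t]\le2e^{-2nt^2}$ for all $t>0$.
\end{lem}

\subsection{Problem Definitions}

\begin{defn}
For $C\ge1$, a distribution is \df{$C$-bounded} if its variance is finite and nonzero and it satisfies~\eqref{eq:bnv}. We let $p_C$ be the solution of $4p(1-p)=1/C$ in $(0,\frac12]$, so that
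\[
1/p_C=2C+2\sqrt{C^2-C}.
\]
\end{defn}

\paragraph{The interior point problem.} An \df{interior point of a dataset} $\x$ is any $y\in[x_{(1)},x_{(n)}]$. If $\x\gets P^n$, then almost surely every such $y$ is an interior point of $P$. Let $\nip(C,\eps,\delta,\beta)$ be the least $n$ for which some $(\eps,\delta)$-DP algorithm, given $\x\gets P^n$, outputs an interior point of $P$ with probability at least $1-\beta$, for every $C$-bounded $P$. Privacy is required on all datasets, and the output $\bot$ counts as a failure.

\paragraph{Approximate medians.} A point $y$ is an \df{$\alpha$-approximate median} of $P$ if $\Pr[X\le y]\ge\frac12-\alpha$ and $\Pr[X<y]\le\frac12+\alpha$ for $X\gets P$. Let $Q_P(v)=\inf\{y:\Pr[X\le y]\ge v\}$. The \df{middle slice} $P_\alpha$ is the distribution of $Q_P(U)$ for $U$ uniform on $(\frac12-\alpha,\frac12+\alpha)$. These definitions agree with those of~\cite{ASSU24} when $P$ is continuous, and remain meaningful when $P$ has atoms. We define $\nmed(C,\alpha,\eps,\delta,\beta)$ in the same way as $\nip$, for the task of finding an $\alpha$-approximate median of every $P$ such that $P_\alpha$ is $C$-bounded.

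\section{Interior Point Algorithm}

This section proves the upper bounds in Theorem~\ref{thm:intro-ip}. A \df{dyadic interval} is an interval $J=[a,a+s]$, where $s=2^j$ for some $j\in\mathbb{Z}$ and $a$ is an integer multiple of $s$. For $K\in\N$, its left and right \df{windows} are
\[
L_K(J)=[a-Ks,\ a]\qquad\text{and}\qquad R_K(J)=[a+s,\ a+s+Ks].
\]
The \df{score} of $J$ on a dataset $\x$ of size $n$ is
\[
q_J(\x)=\min\big\{\#\{i:x_i\in L_n(J)\},\ \#\{i:x_i\in R_n(J)\}\big\}.
\]
Each score changes by at most $1$ between neighbors. If $q_J(\x)>0$, then every point of $J$ is an interior point of $\x$.

Algorithm~\ref{alg:ip} samples an interval with probability proportional to a weight that increases with its score. It has one tuning parameter $\gamma\in(0,\frac12]$, the fraction of $\eps$ reserved for the normalizing constant. We use $\gamma=\frac12$ for the bound that is uniform in all parameters, and $\gamma_\delta:=\min\{\frac12,\Lambda^{-1/2}\}$ for the sharp constant.

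\begin{thm}\label{thm:ip}
For every $\gamma\in(0,\frac12]$, Algorithm~\ref{alg:ip} is $(\eps,\delta)$-differentially private, and its output is always either $\bot$ or an interior point of $\x$. If $P$ is $C$-bounded and $\x\gets P^n$, then it outputs an interior point of $\x$ with probability at least $1-\beta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\gamma=\frac12$ and $n\ge\min\big\{1/\delta,\ 640\,C\,(\Lambda/\eps+\ln(2/\beta))\big\}$.
\item[(b)] $\gamma=\gamma_\delta$ and $n=\lceil(1+\zeta)\Lambda/(p_C\,\eps)\rceil$, where $\zeta>0$ is arbitrary and $\delta$ is sufficiently small in terms of $C,\eps,\beta,\zeta$.
\end{enumerate}
\end{thm}

\begin{algorithm}[t]
\caption{Interior Point Algorithm}\label{alg:ip}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\SetKwFunction{Sel}{select-interval}
\SetKwFunction{IP}{interior-point}
\Fn{\Sel{$\x$; $\eps,\delta,\gamma$}}{
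Set $n=|\x|$, $\eps_1=(1-\gamma)\eps$, and $\eps_2=\gamma\eps$.\;
Set $T=1+\lceil\ln(2/\delta)/\eps_1\rceil$ and $\theta=\min\{\eps_2,1\}/(2n^3)$.\;
Set $w(0)=0$, \ $w(k)=\theta e^{\eps_1(k-T)}$ for $1\le k\le T$, \ and $w(k)=\theta e^{\eps_2(k-T)}$ for $k>T$.\;
Set $W=\sum_J w(q_J(\x))$, where the sum is over all dyadic intervals.\;
\eIf{$W\ge4e^\eps/\delta$}{
\KwRet each $J$ with probability $w(q_J(\x))/W$.\;
}{
\KwRet each $J$ with probability $w(q_J(\x))/(1+W)$, and $\bot$ otherwise.\;
}
}
\Fn{\IP{$\x$; $\eps,\delta,\gamma$}}{
\lIf{$|\x|\ge1/\delta$}{\KwRet a uniformly random entry of $\x$}
$J\gets$ \Sel{$\x$; $\eps,\delta,\gamma$}.\;
\KwRet the midpoint of $J$, or $\bot$ if $J=\bot$.\;
}
\end{algorithm}

\begin{proof}[Proof (Theorem~\ref{thm:ip})]
If $n\ge1/\delta$, the algorithm returns a random entry. This is $(0,1/n)$-DP and always succeeds. So assume $n<1/\delta$. By Proposition~\ref{prop:select}, the algorithm is private and selects only intervals with positive score. It remains to bound the probability of $\bot$. Let $J$ be the interval that Proposition~\ref{prop:windows} provides for $P$ and $K=n$.

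In case (a) we have $n\ge144C$, so each window of $J$ has mass at least $1/(16C)$. By the Chernoff bound, except with probability $2e^{-n/(128C)}\le\beta$,
\[
q_J(\x)\ge\frac{n}{32C}\ge4+\frac{20\Lambda}{\eps}.
\]
On this event, Corollary~\ref{cor:select}(a) shows that the output is not $\bot$.

In case (b), $n\to\infty$ as $\delta\to0$, so each window has mass at least $p_C-o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ both window counts are within $n^{2/3}$ of their means, and then $q_J(\x)\ge(1+\zeta-o(1))\Lambda/\eps$. None of these $o(1)$ terms depends on $P$. By Corollary~\ref{cor:select}(b), the probability of $\bot$ is at most $\beta/2+o(1)$, which is less than $\beta$ for small $\delta$.
\end{proof}

\subsection{An Interval with Two Heavy Windows}

The following proposition is the only place where our upper bounds use $C$-boundedness. It sharpens a lemma of~\cite{ASSU24}, which finds mass $1/(128C)$ in a bounded interval on each side of the mean.

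\begin{prop}\label{prop:windows}
Let $P$ be $C$-bounded and let $K\in\N$. There is a dyadic interval $J$ such that the mass $p$ of either window $L_K(J)$ or $R_K(J)$ satisfies
\[
\sqrt{p(1-p)}\ \ge\ \frac1{2\sqrt C}-\frac3{\sqrt K}.
\]
In particular, both masses are at least $1/(16C)$ if $K\ge144C$. For fixed $C$, both are at least $p_C-o(1)$ as $K\to\infty$, uniformly in $P$.
\end{prop}

\begin{proof}
Let $X\gets P$ have mean $\mu$ and variance $\sigma^2$. Let $s$ be the power of two in $[\sigma/\sqrt K,\,2\sigma/\sqrt K)$, and let $J$ be a dyadic interval of length $s$ that contains $\mu$. We treat $R=R_K(J)$, as the left window is symmetric.

Every point of $R$ is at least $\mu$. If $X>\mu$ and $X\notin R$, then either $X-\mu\le s$ or $X-\mu>Ks$. Hence, pointwise,
\begin{equation}\label{eq:pointwise}
\max\{X-\mu,0\}\ \le\ (X-\mu)\,\I_{X\in R}+s+\frac{(X-\mu)^2}{Ks}.
\end{equation}
Since $X-\mu$ has mean zero, the left side has expectation $\frac12\E|X-\mu|\ge\sigma/(2\sqrt C)$. The expectation of the first term on the right is $\mathrm{Cov}(X,\I_{X\in R})$, which is at most $\sigma\sqrt{p(1-p)}$ by Cauchy--Schwarz. The other two terms contribute $s+\sigma^2/(Ks)\le3\sigma/\sqrt K$. Dividing by $\sigma$ proves the inequality.

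If $K\ge144C$, its right side is at least $1/(4\sqrt C)$, so $p\ge1/(16C)$. The last assertion holds because $p(1-p)$ is continuous and strictly increasing on $[0,\frac12]$ and equals $1/(4C)$ at $p_C$.
\end{proof}

\subsection{Privately Selecting an Interval}

The function \texttt{select-interval} is a relative of the exponential mechanism~\cite{MT07}. As in the choosing mechanism~\cite{BNS13,BNSV15}, candidates with score zero get no weight, and the analysis rests on there being few other candidates.

\begin{lem}\label{lem:few}
On any dataset of size $n$, at most $2n^3$ dyadic intervals have positive score.
\end{lem}

The proof, in Appendix~\ref{app:select}, lists these intervals explicitly. Thus Algorithm~\ref{alg:ip} uses $\mathrm{poly}(n)$ operations on real numbers, counting floors, logarithms, and exponentials as single operations.

\begin{prop}\label{prop:select}
The function \texttt{\textup{select-interval}} is $(\eps,\delta)$-differentially private and never returns an interval with score zero. If $\xi\in(0,1)$ and some interval has score at least
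\[
\tau(\xi):=2+\frac{\ln(2/\delta)}{(1-\gamma)\eps}+\frac1{\gamma\eps}\ln\frac{2n^3}{\xi\min\{\gamma\eps,1\}},
\]
then it returns $\bot$ with probability at most $\xi$. If moreover $\xi\le\delta e^{-\eps}/4$, then it never returns $\bot$.
\end{prop}

\begin{proof}
Write $\cS$ for \texttt{select-interval}, and $\cS_0$ for the variant that always takes the ``else'' branch. Fix neighbors $\x,\x'$, with scores $q_J,q'_J$ and total weights $W,W'$. The function $w$ is nondecreasing, and since $\eps_2\le\eps_1$, it satisfies $w(k+1)\le e^{\eps_1}w(k)$ for all $k\ge1$.

We first compare the normalizing constants. By Lemma~\ref{lem:few}, the intervals with $q'_J\le T$ contribute at most $2n^3\theta\le\eps_2$ to $W'$. If $q'_J\ge T+1$, then $w(q'_J)=e^{\eps_2}w(q'_J-1)\le e^{\eps_2}w(q_J)$. Therefore
\begin{equation}\label{eq:norm}
1+W'\ \le\ 1+\eps_2+e^{\eps_2}W\ \le\ e^{\eps_2}(1+W).
\end{equation}
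It follows that $\Pr[\cS_0(\x)=\bot]\le e^{\eps_2}\Pr[\cS_0(\x')=\bot]$, and that every $J$ with $q'_J\ge1$ satisfies
\[
\Pr[\cS_0(\x)=J]=\frac{w(q_J)}{1+W}\le\frac{e^{\eps_1}w(q'_J)\cdot e^{\eps_2}}{1+W'}=e^\eps\Pr[\cS_0(\x')=J].
\]
Every other $J$ has $q'_J=0$, and hence $q_J\le1$. By Lemma~\ref{lem:few}, the total probability of these intervals under $\cS_0(\x)$ is at most $2n^3w(1)\le e^{-\eps_1(T-1)}\le\delta/2$. So $\cS_0$ is $(\eps,\delta/2)$-DP.

The outputs of $\cS$ and $\cS_0$ have different distributions only when $W\ge4e^\eps/\delta$. In that case their total variation distance is $1/(1+W)\le\delta e^{-\eps}/4$. For every event $E$, then,
\[
\Pr[\cS(\x)\in E]\le e^\eps\Pr[\cS(\x')\in E]+\frac\delta2+(1+e^\eps)\frac{\delta e^{-\eps}}4\le e^\eps\Pr[\cS(\x')\in E]+\delta.
\]

We turn to the guarantees on the output. Intervals with score zero have weight zero. Since $\tau(\xi)\ge T+\eps_2^{-1}\ln(1/(\theta\xi))$, an interval with score at least $\tau(\xi)$ has weight at least $1/\xi$. So $W\ge1/\xi$, which implies both claims about $\bot$.
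\end{proof}

Substituting our two choices of $\gamma$ gives the following; the calculation is in Appendix~\ref{app:select}.

\begin{cor}\label{cor:select}
Let $\x$ be a dataset of size $n$ and let $q^*=\max_Jq_J(\x)$.
\begin{enumerate}
\item[(a)] If $\gamma=\frac12$ and $q^*\ge4+20\Lambda/\eps$, then Algorithm~\ref{alg:ip} never returns $\bot$.
\item[(b)] Fix $\eps$ and $\beta$, let $\delta\to0$, and suppose $\gamma=\gamma_\delta$ and $n\le\Lambda^2$. There is a threshold $(1+o(1))\Lambda/\eps$, depending only on $\eps,\beta,\delta$, such that Algorithm~\ref{alg:ip} returns $\bot$ with probability at most $\beta/2$ whenever $q^*$ exceeds it.
\end{enumerate}
\end{cor}

\section{Medians}

This section proves the upper bounds in Theorem~\ref{thm:intro-med}.

\paragraph{Overview of Algorithm~\ref{alg:med}.} As in~\cite{ASSU24}, we keep slightly less than the middle $2\alpha$ fraction of the sorted sample and find an interior point of what is kept. There are two differences. Our trimming margin is set by the sampling error, so it does not depend on $C$. Also, Corollary~\ref{cor:select} applies to fixed datasets, so we do not need the retained points to be distributed as independent samples from a bounded distribution. We only need to count how many of them fall in two windows.

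\begin{algorithm}[ht]
\caption{Median Algorithm}\label{alg:med}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\SetKwFunction{Med}{median}
\Fn{\Med{$\x$; $\eps,\delta,\gamma,\alpha,\beta$}}{
Set $n=|\x|$, $t=\sqrt{\ln(4/\beta)/(2n)}$, $r=\lceil(\frac12-\alpha+t)n\rceil$, and $m=n-2r$.\;
\lIf{$m\le0$}{\KwRet $\bot$}
Set $\x_0=(x_{(r+1)},\dots,x_{(n-r)})$.\;
\KwRet \texttt{interior-point}$(\x_0;\eps,\delta,\gamma)$.\;
}
\end{algorithm}

\begin{thm}\label{thm:med}
For every $\gamma\in(0,\frac12]$, Algorithm~\ref{alg:med} is $(\eps,\delta)$-differentially private. If $P_\alpha$ is $C$-bounded and $\x\gets P^n$, then it outputs an $\alpha$-approximate median of $P$ with probability at least $1-\beta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\gamma=\frac12$ and
$\displaystyle n\ge640\min\Big\{\frac1{\alpha\delta}+\frac{\ln(4/\beta)}{\alpha^2},\ \frac{C\Lambda}{\alpha\eps}+\frac{C^2\ln(4/\beta)}{\alpha^2}\Big\}$.
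\item[(b)] $\gamma=\gamma_\delta$ and $n=\lceil(1+\zeta)\Lambda/(2\alpha p_C\,\eps)\rceil$, where $\zeta>0$ is arbitrary and $\delta$ is sufficiently small in terms of $C,\alpha,\eps,\beta,\zeta$.
\end{enumerate}
\end{thm}

\begin{proof}
Replacing one entry of $\x$ replaces at most one element of the multiset $\x_0$ (Lemma~\ref{lem:neighbors}), and the output distribution of Algorithm~\ref{alg:ip} does not depend on the order of its input. Privacy therefore follows from Theorem~\ref{thm:ip}.

For accuracy, fix a dataset for which the conclusions of Lemma~\ref{lem:slice} hold; this excludes an event of probability at most $\beta/2$. Every output other than $\bot$ is now correct. Let $J$ be the interval that Proposition~\ref{prop:windows} provides for $P_\alpha$ and $K=m$, and let $p$ be the smaller of its two window masses. By Lemma~\ref{lem:slice},
\begin{equation}\label{eq:slicescore}
q_J(\x_0)\ge2n(\alpha p-t)-3.
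\end{equation}

In case (a), either term of the minimum gives $t\le\alpha/32$ and $\alpha n\ge640$, so $m\ge2(\alpha-t)n-2\ge\alpha n$. If the first term is the smaller one, then $m\ge1/\delta$ and the output is not $\bot$. Otherwise $t\le\alpha/(32C)$ and $m\ge144C$, so $p\ge1/(16C)$. Then~\eqref{eq:slicescore} gives
\[
q_J(\x_0)\ge\frac{\alpha n}{16C}-3\ge4+\frac{20\Lambda}\eps,
\]
and the output is not $\bot$ by Corollary~\ref{cor:select}(a).

In case (b), as $\delta\to0$ we have $t\to0$ and $m=(2\alpha-o(1))n\to\infty$, so $p\ge p_C-o(1)$. By~\eqref{eq:slicescore}, $q_J(\x_0)\ge(1+\zeta-o(1))\Lambda/\eps$. By Corollary~\ref{cor:select}(b), the output is $\bot$ with probability at most $\beta/2$.
\end{proof}

\begin{lem}\label{lem:slice}
Let $P$ be any distribution, let $\x\gets P^n$, and suppose $m\ge1$. With probability at least $1-\beta/2$, both of the following hold.
\begin{enumerate}
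\item[(i)] Every interior point of $\x_0$ is an $\alpha$-approximate median of $P$.
\item[(ii)] Every interval $I$ contains at least $2n(\alpha P_\alpha(I)-t)-3$ entries of $\x_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x_i=Q_P(u_i)$, where the $u_i$ are independent and uniform on $(0,1)$. Since $Q_P$ is monotone, $x_{(i)}=Q_P(u_{(i)})$. By Lemma~\ref{lem:dkw}, with probability at least $1-\beta/2$ we have $|u_{(i)}-i/n|\le t$ for all $i$. Assume that this is so.

For $r<i\le n-r$ we get $u_{(i)}\in[\frac12-\alpha,\frac12+\alpha]$. So $\x_0$ lies in $[Q_P(\frac12-\alpha),Q_P(\frac12+\alpha)]$, and every point of this interval is an $\alpha$-approximate median. This proves (i).

For (ii) we may assume $P_\alpha(I)>0$. The set $V=\{v\in(\frac12-\alpha,\frac12+\alpha):Q_P(v)\in I\}$ is an interval, and its endpoints $v_0<v_1$ satisfy $v_1-v_0=2\alpha P_\alpha(I)$. Every integer $i$ with
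\[
n(v_0+t)+1<i<n(v_1-t)-1
\]
satisfies $r<i<n-r$ and $u_{(i)}\in V$, so $x_{(i)}$ is an entry of $\x_0$ that lies in $I$. There are at least $n(v_1-v_0-2t)-3$ such integers.
\end{proof}

\section{Lower Bounds}

We now show that both algorithms are optimal, even among algorithms that know $C$.

\begin{thm}\label{thm:lb}
The following bounds hold, even if accuracy is required only for distributions that have a density and are supported in $[-2,2]$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that for $C\ge2$, $\beta\le\frac1{32}$, and $\delta\le\eps^2/16$,
\begin{align*}
\nip&\ge c\min\Big\{\frac1\delta,\ C\Big(\frac\Lambda\eps+\ln\frac1\beta\Big)\Big\},\\
\nmed&\ge c\min\Big\{\frac1{\alpha\delta}+\frac{\ln(1/\beta)}{\alpha^2},\ \frac{C\Lambda}{\alpha\eps}+\frac{C^2\ln(1/\beta)}{\alpha^2}\Big\}.
\end{align*}
\item[(b)] For fixed $C>1$, $\eps$, $\alpha$, and $\beta\in(0,1)$, as $\delta\to0$,
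\[
\nip\ge(1-o(1))\frac{\Lambda}{p_C\,\eps}\qquad\text{and}\qquad\nmed\ge(1-o(1))\frac{\Lambda}{2\alpha p_C\,\eps}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We derive both parts from Propositions~\ref{prop:lb-ip} and~\ref{prop:lb-med} below.

For (a), take $p=1/(2C)\le\frac14$. Then $4p(1-p)\ge3/(2C)$, so $p>p_C$. Define $\kappa$ by $g(\kappa)=\frac14$. Since $\eps\ge4\sqrt\delta$,
\[
\kappa=\frac1\eps\ln\Big(1+\frac{e^\eps-1}{4\delta}\Big)\ge\frac1\eps\ln\frac{\eps}{4\delta}\ge\frac\Lambda{2\eps}.
\]

Let $n=\nip$. If $n>1/(4\delta)$ we are done, so assume $n\delta\le\frac14$. Taking $k=0$ in~\eqref{eq:lb-ip} gives $\beta\ge\frac34(1-p)^n\ge\frac34e^{-n/C}$, so $n\ge C\ln(3/(4\beta))$. Taking $k=\kappa$ gives $\Pr[\Bin(n,p)\le\kappa]\le2\beta\le\frac12$. By Markov's inequality $np\ge\kappa/2$, so $n\ge C\kappa$. Together these prove the bound on $\nip$.

Now let $n=\nmed$. By~\eqref{eq:lb-plain}, $n=\Omega(\ln(1/\beta)/\alpha^2)$, so we are done if $n>1/(32\alpha\delta)$. Otherwise~\eqref{eq:lb-side} gives $n\ge C^2\ln(1/(16\beta))/(32\alpha^2)$, which is $\Omega(C^2\ln(1/\beta)/\alpha^2)$ because $\beta\le\frac1{32}$. Also, \eqref{eq:lb-med} with $k=\kappa$ gives $\Pr[\Bin(n,2\alpha p)>\kappa]\ge\frac14$, so $n\ge C\kappa/(4\alpha)$ by Markov's inequality. This proves the bound on $\nmed$.

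For (b), fix $p\in(p_C,\frac12)$ and $\zeta\in(0,\frac12)$, and let $k=(1-\zeta)\Lambda/\eps$. Then $g(k)\le\delta^\zeta/(e^\eps-1)\to0$. Suppose that $n=\nip$ satisfies $np\le(1-2\zeta)\Lambda/\eps$ along a sequence $\delta\to0$. Then $n\delta\to0$, and $\Pr[\Bin(n,p)>k]\to0$ by Chebyshev's inequality. The right side of~\eqref{eq:lb-ip} therefore tends to $1$, which contradicts $\beta<1$. In the same way, if $n=\nmed$ satisfies $2\alpha pn\le(1-2\zeta)\Lambda/\eps$, then the right side of~\eqref{eq:lb-med} tends to $0$, again a contradiction. Finally, let $\zeta\to0$ and $p\to p_C$.
\end{proof}

\subsection{Hiding a Cluster from a Private Algorithm}

Our hard distributions will be $C$-bounded, or have $C$-bounded middle slices, because they resemble Bernoulli distributions. The next lemma is proved in Appendix~\ref{app:lb}.

\begin{lem}\label{lem:bern}
Let $C>1$ and $p\in(p_C,\frac12)$. There is a $\rho\in(0,\frac14)$ with the following property. If $Z\sim\mathrm{Bernoulli}(p)$ and $|Y-Z|\le2\rho$ almost surely, then every nonzero multiple of $Y$ has a $C$-bounded distribution.
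\end{lem}

\paragraph{Notation.} Given $\rho\in(0,\frac14)$, define the disjoint \df{blocks}
\[
B_-=[-1-\rho,-1],\qquad B_j=[\rho^j,(1+\rho)\rho^j]\ \ (j\in\N),\qquad B_+=[1,1+\rho].
\]
Blocks with larger index $j$ lie further to the left, and $B_j\subseteq[0,2\rho\cdot\rho^h]$ for all integers $j>h\ge0$. For a finite nonempty $G\subseteq\N$, let $\hull(G)$ be the smallest interval containing $\bigcup_{j\in G}B_j$.

Each hard distribution draws a \df{label} from $\{-,+\}\cup\N$ and then a uniform point of the block with that label. For an algorithm $\cA$ and a vector $\ell$ of $n$ labels, let $\cA^\circ(\ell)$ be the output of $\cA$ on independent uniform points $x_i\in B_{\ell_i}$. If $\cA$ is $(\eps,\delta)$-DP then so is $\cA^\circ$, as one sees by using the same points in the coordinates where two label vectors agree.

\begin{lem}\label{lem:ramsey}
Let $\cA:\R^n\to\R\cup\{\bot\}$ be $(\eps,\delta)$-DP and let $\eta>0$. There is an infinite set $H\subseteq\N$ such that for every finite nonempty $G\subseteq H$ and every $\ell\in(\{-,+\}\cup G)^n$,
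\[
\Pr[\cA^\circ(\ell)\in\hull(G)]\ \le\ \eta+\sum_{j\in G}g(k_j),
\]
where $k_j$ is the number of occurrences of $j$ in $\ell$.
\end{lem}

The quantity $g(k)$ is familiar from private histograms, where it bounds the probability of releasing a bin that holds $k$ points~\cite{DVGM22}.

\begin{proof}
Let $\eta_0=\eta/(n+1+ne^{n\eps})$. For a label vector $\ell$ and $z\in\N$, let $F(\ell,z)=\Pr[\cA^\circ(\ell)\in[\rho^z,\infty)]$.

We color the $(n+1)$-element subsets $S=\{s_1<\dots<s_{n+1}\}$ of $\N$. For a pattern $\pi\in\{-,+,1,\dots,n+1\}^n$, let $S(\pi)$ be the label vector obtained by replacing each integer $i$ in $\pi$ with $s_i$. The color of $S$ is the table of the values $\lfloor F(S(\pi),s_i)/\eta_0\rfloor$, indexed by all patterns $\pi$ and all $i\le n+1$. There are finitely many colors. By the infinite Ramsey theorem~\cite{Ram30}, there is an infinite $H_0\subseteq\N$ all of whose $(n+1)$-element subsets have the same color.

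Suppose that the set $V$ of integer labels in $\ell$ is contained in $H_0$, and that $z<z'$ are elements of $H_0$ with $V\cap[z,z']=\emptyset$. We claim that
\begin{equation}\label{eq:empty}
\Pr\big[\cA^\circ(\ell)\in[\rho^{z'},\rho^z)\big]=F(\ell,z')-F(\ell,z)\le\eta_0.
\end{equation}
To see this, extend $V$ to a set $V'$ of size $n$ by adding elements of $H_0$ larger than $z'$. The sets $V'\cup\{z\}$ and $V'\cup\{z'\}$ have the same color. Each element of $V$ has the same rank in both sets, and the rank of $z$ in the first equals the rank of $z'$ in the second. So $\lfloor F(\ell,z)/\eta_0\rfloor=\lfloor F(\ell,z')/\eta_0\rfloor$, which proves~\eqref{eq:empty}.

Let $H$ consist of the second, fourth, sixth, \dots\ elements of $H_0$. For $j\in H$, let $j^-$ and $j^+$ be its predecessor and successor in $H_0$; neither is in $H$. The intervals $D_j=[\rho^{j^+},\rho^{j^-})$ for $j\in H$ are disjoint, and $B_j\subseteq D_j$.

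Now fix $G$ and $\ell$ as in the statement, and let $V$ again be the set of integer labels in $\ell$. The interval $[\rho^{(\max G)^+},\rho^{(\min G)^-})$ contains $\hull(G)$. It is the union of the intervals $D_j$ for $j\in V$ and at most $n+1$ intervals to which~\eqref{eq:empty} applies. For $j\in V$, let $\ell'$ be obtained from $\ell$ by changing every occurrence of $j$ to $+$. Then~\eqref{eq:empty} applies to $\ell'$ and $D_j$, so group privacy~\eqref{eq:group} gives
\[
\Pr[\cA^\circ(\ell)\in D_j]\le e^{k_j\eps}\Pr[\cA^\circ(\ell')\in D_j]+g(k_j)\le e^{n\eps}\eta_0+g(k_j).
\]
Summing over all the pieces, and using $|V|\le n$, completes the proof.
\end{proof}

Below, a \df{cluster} is a set of $N$ labels from $H$ that are given equal probabilities, where $N$ is large. Among $n$ samples, the probability that some cluster label occurs twice is at most $n^2/N$. When this does not happen, each sample from a cluster adds $g(1)=\delta$ to the bound of Lemma~\ref{lem:ramsey}.

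\subsection{Hard Distributions for Interior Points}

\begin{prop}\label{prop:lb-ip}
Let $C>1$ and $p\in(p_C,\frac12)$. Suppose that an $(\eps,\delta)$-DP algorithm with $n$ samples finds an interior point of every $C$-bounded distribution with probability at least $1-\beta$. Then for every real $k\ge0$,
\begin{equation}\label{eq:lb-ip}
\beta\ \ge\ \Pr[\Bin(n,p)\le k]\cdot\big(1-n\delta-g(k)\big).
\end{equation}
\end{prop}

\begin{proof}
We may assume that $1-n\delta-g(k)$ is positive, and we let $\eta$ be a smaller positive number. Take $\rho$ from Lemma~\ref{lem:bern} and $H$ from Lemma~\ref{lem:ramsey}. Let $G\subseteq H$ consist of one label $h$ and a cluster of labels larger than $h$. Let $P$ give probability $p$ to $h$ and probability $1-p$ to the cluster.

For $X\gets P$, the variable $X/\rho^h$ is within $2\rho$ of $\I_{X\in B_h}$, so $P$ is $C$-bounded. Its set of interior points is $\hull(G)$. With probability at least $\Pr[\Bin(n,p)\le k]-n^2/N$, the label $h$ occurs at most $k$ times and no cluster label is repeated. Given any such label vector, the algorithm fails with probability at least $1-\eta-n\delta-g(k)$, by Lemma~\ref{lem:ramsey}. Let $N\to\infty$ and then $\eta\to0$.
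\end{proof}

\subsection{Hard Distributions for Medians}

We use the standard bound on distinguishing two coins, whose proof is recalled in Appendix~\ref{app:lb}.

\begin{lem}\label{lem:coins}
Let $0\le u\le\frac38$ and $0\le n'\le n$. Let $\pi_+$ and $\pi_-$ be the distributions of $n'$ independent signs that equal $+$ with probability $\frac12+u$ and $\frac12-u$, respectively. Then $\sum_s\min\{\pi_+(s),\pi_-(s)\}\ge\frac12e^{-8u^2n}$.
\end{lem}

\begin{prop}\label{prop:lb-med}
Let $C>1$. Suppose that an $(\eps,\delta)$-DP algorithm with $n$ samples finds an $\alpha$-approximate median with probability at least $1-\beta$ whenever $P_\alpha$ is $C$-bounded. Then for every $p\in(p_C,\frac12)$ and every real $k\ge0$,
\begin{equation}\label{eq:lb-med}
1-\beta\ \le\ 4\alpha n\delta+g(k)+\Pr[\Bin(n,2\alpha p)>k].
\end{equation}
If $C\ge2$, then in addition
\begin{align}
\beta&\ge\tfrac1{16}\,e^{-32\alpha^2n/C^2}\qquad\text{provided that }n\le1/(32\alpha\delta),\label{eq:lb-side}\\
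\beta&\ge\tfrac14\,e^{-18\alpha^2n}.\label{eq:lb-plain}
\end{align}
\end{prop}

\begin{proof}
\emph{Proof of~\eqref{eq:lb-med}.} Take $\rho$ from Lemma~\ref{lem:bern}, fix $\eta>0$, and take $H$ from Lemma~\ref{lem:ramsey}. Let $G\subseteq H$ consist of a label $h$, a cluster of labels larger than $h$, and a cluster of labels smaller than $h$. From left to right on the real line, $P$ has the following masses.
\[
\begin{array}{c|c|c|c|c}
B_-&\text{labels larger than }h&B_h&\text{labels smaller than }h&B_+\\\hline
\frac12-2\alpha&\alpha+2\alpha(1-p)&2\alpha p&\alpha&\frac12-2\alpha
\end{array}
\]
The middle slice $P_\alpha$ has mass $p$ on $B_h$ and mass $1-p$ in $[0,2\rho\cdot\rho^h]$, so it is $C$-bounded. Every $\alpha$-approximate median lies in $\hull(G)$.

Let $Y$ be the number of samples from the two clusters, so that $\E[Y]\le4\alpha n$. Given a label vector in which $h$ occurs at most $k$ times and no cluster label is repeated, the algorithm succeeds with probability at most $\eta+\delta Y+g(k)$. Averaging over label vectors gives
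\[
1-\beta\le\eta+4\alpha n\delta+g(k)+\Pr[\Bin(n,2\alpha p)>k]+n^2/N.
\]
Let $N\to\infty$ and then $\eta\to0$.

\medskip\noindent
\emph{Proof of~\eqref{eq:lb-side}.} Let $p=1/(2C)\in(p_C,\frac12)$ and $\lambda=2\alpha p=\alpha/C$. Take $\rho$ from Lemma~\ref{lem:bern}, take $H$ from Lemma~\ref{lem:ramsey} with $\eta=\frac14$, and let $G\subseteq H$ be a cluster of $N=4n^2$ labels. Define two distributions by the following masses.
\[
\begin{array}{c|c|c|c}
&B_-&\text{cluster}&B_+\\\hline
P^+&\frac12-\alpha-\lambda&2\alpha&\frac12-\alpha+\lambda\\[2pt]
P^-&\frac12-\alpha+\lambda&2\alpha&\frac12-\alpha-\lambda
\end{array}
\]
The middle slice of $P^\pm$ has mass $1-p$ in $[0,2\rho]$ and mass $p$ in $B_\pm$, so it is $C$-bounded. No point to the left of $\hull(G)$ is an $\alpha$-approximate median of $P^+$, and no point to its right is one of $P^-$. So every output outside $\hull(G)$ is wrong for at least one of the two distributions.

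Call a label vector \emph{typical} if at most $8\alpha n$ of its entries are cluster labels and none of these is repeated. This property is determined by the positions and values of the cluster labels, which have the same distribution under $P^+$ and $P^-$. By Markov's inequality, it holds with probability at least $1-\frac14-n^2/N=\frac12$. For typical $\ell$, Lemma~\ref{lem:ramsey} gives
\[
\Pr[\cA^\circ(\ell)\in\hull(G)]\le\tfrac14+8\alpha n\delta\le\tfrac12.
\]
Let $f_\pm(\ell)$ be the probability that $\cA^\circ(\ell)$ is not an $\alpha$-approximate median of $P^\pm$. We have shown that $f_+(\ell)+f_-(\ell)\ge\frac12$ for typical $\ell$. Writing $\Pi_\pm$ for the distribution of the label vector under $P^\pm$, we get
\[
2\beta\ \ge\ \sum_\ell\big(\Pi_+(\ell)f_+(\ell)+\Pi_-(\ell)f_-(\ell)\big)\ \ge\ \frac12\sum_{\ell\text{ typical}}\min\{\Pi_+(\ell),\Pi_-(\ell)\}.
\]
Given the positions and values of the cluster labels, the other labels are independent signs. Each equals $+$ with probability $\frac12\pm u$, where $u=\lambda/(1-2\alpha)\le2\alpha/C\le\frac14$. By Lemma~\ref{lem:coins}, the last sum is at least $\frac12\cdot\frac12e^{-32\alpha^2n/C^2}$, which proves~\eqref{eq:lb-side}.

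\medskip\noindent
\emph{Proof of~\eqref{eq:lb-plain}.} This is the usual non-private bound. Fix any $\rho\in(0,\frac14)$, let $u=3\alpha/2$, and consider the two distributions with mass $\frac12\pm u$ on $B_+$ and the remaining mass on $B_-$. Each middle slice is uniform on an interval, so it is $\frac43$-bounded. The $\alpha$-approximate medians of one distribution are all positive, and those of the other are all negative. So $2\beta\ge\frac12e^{-8u^2n}$ by Lemma~\ref{lem:coins}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Technical proofs for \texttt{select-interval}}\label{app:select}

\begin{proof}[Proof (Lemma~\ref{lem:few})]
If $J$ has length $s$ and positive score, then there are data points $u<v$ with $J\subseteq[u,v]$ and $v-u\le(2n+1)s$. Fix the pair $u<v$. For each $s$, at most $(v-u)/s$ dyadic intervals of length $s$ fit in $[u,v]$. This ratio is at most $2n+1$ for the smallest admissible $s$, and it halves each time $s$ doubles. So the pair accounts for at most $2(2n+1)$ intervals. The total is at most $\binom n2\cdot2(2n+1)\le2n^3$.
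\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:select})]
We may assume $n<1/\delta$, since otherwise the output is never $\bot$.

For (a), we have $2/\eps\le20\Lambda/\eps\le q^*\le n<1/\delta$, so $\min\{\eps/2,1\}\ge\delta$. Using this, $n<1/\delta$, and $16\le\delta^{-4}$,
\[
\tau\Big(\frac{\delta e^{-\eps}}4\Big)\le2+\frac2\eps\ln\frac2\delta+\frac2\eps\ln\frac{8e^\eps}{\delta^5}=4+\frac2\eps\ln\frac{16}{\delta^6}\le4+\frac{20\Lambda}\eps.
\]
For (b), when $\delta$ is small we have $\gamma=\Lambda^{-1/2}$, and $n\le\Lambda^2$ gives
\[
\tau(\beta/2)\le2+\frac{\Lambda+\ln2}{(1-\Lambda^{-1/2})\eps}+O_{\eps,\beta}\big(\sqrt\Lambda\ln\Lambda\big)=(1+o(1))\frac\Lambda\eps.
\]
Both parts now follow from Proposition~\ref{prop:select}.
\end{proof}

\subsection{Technical proofs for \texttt{median}}

\begin{lem}\label{lem:neighbors}
If $\x$ and $\x'$ are neighbors, then the multisets $\x_0$ and $\x'_0$ formed by Algorithm~\ref{alg:med} differ by the replacement of at most one element.
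\end{lem}

\begin{proof}
By symmetry, assume that $\x'$ is obtained by increasing one entry of $\x$. There are ranks $i\le j$ such that $x'_{(k)}=x_{(k)}$ for $k\notin[i,j]$ and $x'_{(k)}=x_{(k+1)}$ for $i\le k<j$. If $[i,j]$ does not meet $[r+1,n-r]$, then $\x_0=\x'_0$. Otherwise let $[i',j']$ be the intersection. Then $\x'_0$ is obtained from $\x_0$ by removing $x_{(i')}$ and inserting $x'_{(j')}$.
\end{proof}

\subsection{Technical proofs for the lower bounds}\label{app:lb}

\begin{proof}[Proof (Lemma~\ref{lem:bern})]
The centered variables $Y-\E Y$ and $Z-p$ differ by at most $4\rho$ almost surely. We have $\E|Z-p|^2=p(1-p)$ and $\E|Z-p|=2p(1-p)$. For small $\rho$, the triangle inequalities in $L_2$ and $L_1$ give $\E|Y-\E Y|>0$ and
\[
\frac{\E[|Y-\E Y|^2]}{\E[|Y-\E Y|]^2}\le\bigg(\frac{\sqrt{p(1-p)}+4\rho}{2p(1-p)-4\rho}\bigg)^2.
\]
As $\rho\to0$, the right side tends to $1/(4p(1-p))$, which is less than $C$. The left side does not change when $Y$ is multiplied by a nonzero constant.
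\end{proof}

\begin{proof}[Proof (Lemma~\ref{lem:coins})]
By independence and Cauchy--Schwarz,
\begin{align*}
(1-4u^2)^{n'}=\Big(\sum_s\sqrt{\pi_+(s)\pi_-(s)}\Big)^2
&\le\sum_s\min\{\pi_+(s),\pi_-(s)\}\cdot\sum_s\max\{\pi_+(s),\pi_-(s)\}\\
&\le2\sum_s\min\{\pi_+(s),\pi_-(s)\}.
\end{align*}
It remains to apply $1-v\ge e^{-2v}$, which holds for $0\le v\le\frac9{16}$, with $v=4u^2$.
\end{proof}

\subsection{Other moments}

\begin{thm}\label{thm:moments}
Fix $\nu>1$ and $C>1$, and redefine a distribution to be $C$-bounded if $0<\E|X-\mu|<\infty$ and $\E[|X-\mu|^\nu]\le C\,\E[|X-\mu|]^\nu$. Let $p_{C,\nu}$ be the solution in $(0,\frac12)$ of
\[
p^{1-\nu}+(1-p)^{1-\nu}=2^\nu C.
\]
Then for fixed $\eps$, $\alpha$, and $\beta$, as $\delta\to0$,
\[
\nip=(1+o(1))\frac{\Lambda}{p_{C,\nu}\,\eps}\qquad\text{and}\qquad\nmed=(1+o(1))\frac\Lambda{2\alpha p_{C,\nu}\,\eps}.
\]
Algorithms~\ref{alg:ip} and~\ref{alg:med} with $\gamma=\gamma_\delta$ attain these bounds without knowing $C$ or $\nu$.
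\end{thm}

\begin{proof}
For a random variable that takes two values, with probabilities $p$ and $1-p$, the ratio $\E[|X-\mu|^\nu]/\E[|X-\mu|]^\nu$ equals
\[
\psi(p):=\frac{p(1-p)^\nu+(1-p)p^\nu}{(2p(1-p))^\nu}=2^{-\nu}\big(p^{1-\nu}+(1-p)^{1-\nu}\big).
\]
On $(0,\frac12]$ this function is continuous and strictly decreasing from $\infty$ to $1$, and $\psi(p_{C,\nu})=C$. Part (b) of each of Theorems~\ref{thm:ip}, \ref{thm:med}, and~\ref{thm:lb} uses the definition of $C$-boundedness only through Lemma~\ref{lem:bern} and the last assertion of Proposition~\ref{prop:windows}. It therefore suffices to prove these two statements with $p_{C,\nu}$ in place of $p_C$.

The proof of Lemma~\ref{lem:bern} applies with $L_\nu$ in place of $L_2$. The limiting ratio is now $\psi(p)$, which is less than $C$ for $p\in(p_{C,\nu},\frac12)$.

For Proposition~\ref{prop:windows}, let $d=\E|X-\mu|$, and let $J$ be a dyadic interval that contains $\mu$ and has length $s\in[d/\sqrt K,\,2d/\sqrt K)$. Let $R=R_K(J)$ have mass $p$. Inequality~\eqref{eq:pointwise} holds with $|X-\mu|^\nu/(Ks)^{\nu-1}$ as its last term. Taking expectations gives
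\[
\E[(X-\mu)\,\I_{X\in R}]\ \ge\ d\Big(\frac12-\frac2{\sqrt K}-\frac C{K^{(\nu-1)/2}}\Big)=\Big(\frac12-o(1)\Big)d.
\]
For large $K$ this is positive, so $0<p<1$. The conditional expectation $Y=\E[X-\mu\mid\I_{X\in R}]$ has mean zero and takes two values, with probabilities $p$ and $1-p$. It satisfies $\E|Y|=2\E[(X-\mu)\I_{X\in R}]\ge(1-o(1))d$, and $\E|Y|^\nu\le Cd^\nu$ by Jensen's inequality. Hence $\psi(p)\le C+o(1)$, and so $p\ge p_{C,\nu}-o(1)$, uniformly in $P$. The left window is symmetric.
\end{proof}

\end{document}
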